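# Degree-independent near G-optimal designs on Lipschitz and semialgebraic domains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K\subset\mathbb R^d$ be the closure of a bounded Lipschitz domain, or of a bounded open semialgebraic set. We show that for every $\theta<1$ a single design on $K$ has G-efficiency at least $\theta$ for polynomial regression of every sufficiently large degree. It is the pluripotential equilibrium measure with extra weight near the boundary. The equilibrium measure itself has G-efficiency at least $400^{-d}$ in every degree on every convex body, but its efficiency is not bounded below on a certain planar Lipschitz domain. On general compact sets, every design may lose a logarithmic factor. We also obtain Tchakaloff designs and nested equal-weight designs that are near G-optimal over a whole range of degrees.

*2020 AMS subject classification:* 62K05, 41A17, 32U15, 65D32.

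*Keywords:* near G-optimal designs, regression of unknown degree, Christoffel functions, Bernstein-Markov inequality, equilibrium measure, Caratheodory-Tchakaloff compression.

## 1 Introduction

In this paper we use pluripotential theory to construct regression designs that are near G-optimal without being tuned to the degree of the model. We first fix the notation and review what is known.

Let $K\subset\mathbb R^d$ be a polynomial determining compact set. Let $\mathbb P_n^d$ be the space of polynomials of total degree at most $n$, with dimension $N=N_n=\binom{n+d}{d}$. A *design* is a probability measure $\mu$ on $K$. Its *G-efficiency* in degree $n$ is

$$\mathrm G_n(\mu)=\frac{N}{\max_{x\in K}K_n^\mu(x,x)}=\min\Big\{N\int p^2\,d\mu:\ p\in\mathbb P_n^d,\ \|p\|_K=1\Big\}, \tag{1}$$

where $K_n^\mu$ is the reproducing kernel of $\mathbb P_n^d$ in $L^2_\mu$. The last expression also covers degenerate designs. By the Kiefer-Wolfowitz theorem [20], $\max_\mu \mathrm G_n(\mu)=1$. The efficiency controls both the largest prediction variance and the uniform norm of the Least Squares operator, which is at most $\sqrt{N/\mathrm G_n(\mu)}$.

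Bos, Piazzon and Vianello [8] construct, on polynomial meshes, designs with efficiency close to 1 and at most $N_{2n}$ nodes. With $2N$ nodes one can always achieve an absolute positive efficiency [22]. These designs depend on $n$, whereas the degree is often chosen after the data have been collected; cf., e.g., [14] for the interval. Mixing the optimal designs of all dyadic degrees removes this dependence, at the price of slightly more than a factor $\log n$.

The natural degree-independent candidate is the equilibrium measure $\mu_K$. It is the weak limit of the optimal designs [6], and has been proposed as a sampling distribution for Least Squares [26]. On an interval, the case studied by Kiefer and Studden [19], its efficiency is $(n+1)/(2n+1)$. For a general regular set, the Bernstein-Markov property gives only $\mathrm G_n(\mu_K)^{1/n}\to1$; cf. [7]. The uniform measure on a Lipschitz domain can have efficiency of order $1/N$ [16].

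Measures with efficiency bounded below are known in special geometries. These include the cube, ball and simplex (hence polytopes, by triangulation), and certain smooth manifolds and smooth convex domains; cf. [5, 24]. Sharp asymptotics of $K_n^\mu(x,x)$ on compact subsets of the interior are known for the ball and simplex [23] and, by recent work of Huang [18], for centrally symmetric convex bodies. They do not control the maximum in (1). To our knowledge, no single design was known to have efficiency bounded below on a general Lipschitz domain, or eventually close to 1 on a general polygon or convex body.

Our main result is Theorem 3. On the closure of a bounded Lipschitz domain or of a bounded open semialgebraic set, and for each $\theta<1$, it gives one design $\mu$ and a threshold $n_0$ such that

$$\|p\|_K^2\le\frac{N_n}{\theta}\int p^2\,d\mu\ ,\qquad p\in\mathbb P_n^d,\quad n\ge n_0\ . \tag{2}$$

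Even a design chosen anew for each $n$ cannot have a constant smaller than $N_n$. Section 2 studies $\mu_K$ itself, Section 3 proves (2), and Section 4 returns to the finitely supported designs of [8].

## 2 The equilibrium measure as a design

We recall some pluripotential theory; cf. [17, 21]. The extremal function $V=V_K$ is the supremum on $\mathbb C^d$ of $\frac1{\deg p}\log|p|$ over nonconstant complex polynomials with $\|p\|_K\le1$. It is also the upper envelope of the plurisubharmonic (psh) functions $u\le\log^+|z|+O(1)$ with $u\le0$ on $K$. In particular, the Bernstein-Walsh inequality $|p|\le\|p\|_Ke^{nV}$ holds for $\deg p\le n$.

Put $dd^c=\frac i\pi\partial\bar\partial$. If $V$ is continuous, then it is psh, $V-\log^+|z|$ is bounded, and $\mu_K=(dd^cV)^d$ is a probability measure on $K$. We use the following facts about continuous psh functions $u,v$.

* **Comparison.** If $\{u<v\}$ is relatively compact, then $\int_{\{u<v\}}(dd^cv)^d\le\int_{\{u<v\}}(dd^cu)^d$.
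* **Maximality.** If $(dd^cu)^d=0$ in a bounded open set and $v\le u$ on its boundary, then $v\le u$ inside. This applies to $u=V$ off $K$.
* **Contact.** If $u\ge v$, then $(dd^cu)^d\ge(dd^cv)^d$ on $\{u=v\}$. Hence $\mu_K\le\mu_{K'}$ on $K'$ when $K'\subset K$ and both extremal functions are continuous.
* **Chern-Levine-Nirenberg inequality.** If $F$ is compact in an open set $D$ and $\psi$ is psh on $D$, then $\int_F|\psi|(dd^cu)^d\le C_{F,D}\|\psi\|_{L^1(D)}\|u\|_D^d$.

We call $K$ a *Hölder set* if $V(z)\le H\operatorname{dist}(z,K)^\alpha$ on $\mathbb C^d$ for some $H\ge1$ and $0<\alpha\le1$. The envelope description then gives

$$V(z+a)\le V(z)+H|a|^\alpha\ ,\qquad z,a\in\mathbb C^d. \tag{3}$$

Below, $c$ and $C$ denote positive constants independent of the degree.

The first lemma bounds from below the measure of the set where a polynomial is large. It applies the comparison principle as in the usual capacity estimates for Monge-Ampère equations [17], but to a Green function of a sublevel set of $V$.

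**Lemma 1** *Let $V$ be continuous, $x\in K$ and $\tau,M>0$. Suppose that for each $z$ with $\tau/2\le V(z)<\tau$ there is a holomorphic function $f$ on $\{V<\tau\}$ with $|f|<1$, $f(x)=0$ and $|f(z)|>e^{-M}$. If $p\in\mathbb P_n^d$, $n\ge1$, and $|p(x)|=\|p\|_K=1$, then*

$$\mu_K\{|p|>e^{-2n\tau}\}\ge\frac12\Big(\frac{\tau}{6M}\Big)^d. \tag{4}$$

**Proof.** The component $D$ of $\{V<\tau\}$ containing $x$ is a bounded hyperconvex domain. Let $g$ be its pluricomplex Green function with pole $x$, that is, the largest negative psh function with $g\le\log|z-x|+O(1)$. By Demailly's theorem and the Lelong-Jensen formula [13], $g$ is continuous on $\overline D\setminus\{x\}$, vanishes on $\partial D$, and satisfies $(dd^cg)^d=0$ off $x$. Moreover, $\sigma=(dd^c\max(g,-M))^d$ is a probability measure on $\{g=-M\}$, and $\psi(x)\le\int\psi\,d\sigma$ for every psh $\psi$ on $D$.

The functions in the hypothesis satisfy $\log|f|\le g$, so $V<\tau/2$ on $\{g\le-M\}$. By maximality, $\frac\tau{2M}g\ge V-\tau$ on $\{g>-M\}$. Define

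$$\Gamma=\frac\tau{2M}\max(g,-M)\ \text{ in }D,\qquad \Gamma=V-\tau\ \text{ outside }D.$$

Then $\Gamma\ge V-\tau$, with equality on $\partial D$. Thus $\Gamma$ is continuous and psh on $\mathbb C^d$, and $\Gamma\le0$ on $K$. Put

$$u=\frac13\Gamma+\frac1{2n}\log^+\big(e^{2n\tau}|p|\big).$$

Since $u\le\frac56\log^+|z|+O(1)$, the set $U=\{V<u\}$ is bounded. On $K\cap U$ we have $|p|>e^{-2n\tau}$.

On the support of $\sigma$ we have $\log|p|\le n\tau/2$, while $\int\log|p|\,d\sigma\ge0$. Hence $\log|p|\ge-n\tau/2$ on a part of the support of $\sigma$-measure at least $1/2$. There $u\ge-\tau/6+3\tau/4>\tau/2>V$. So $\sigma(U)\ge1/2$, and comparison gives

$$\mu_K(U)\ge\int_U(dd^cu)^d\ge\Big(\frac\tau{6M}\Big)^d\sigma(U).\qquad\square$$

**Proposition 1** *Let $K$ be a Hölder set. For $n\ge2$ and $p\in\mathbb P_n^d$ with $\|p\|_K=1$,*

$$\mu_K\{|p|>e^{-2}\}\ge c\,(n\log n)^{-d}. \tag{5}$$

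*In particular, $\mathrm G_n(\mu_K)\ge c\,(\log n)^{-d}$.*

**Proof.** Choose $x\in K$ with $|p(x)|=1$, take $\tau=1/n$, and let $R$ exceed the diameter of $\{V<1\}$. If $V(z)\ge\tau/2$, then $|z-x|\ge(2Hn)^{-1/\alpha}$. The affine functions $f(w)=\langle w-x,z-x\rangle/(R|z-x|)$ therefore satisfy the hypothesis of Lemma 1 with $M=C\log n$. $\square$

On convex bodies the logarithm disappears. We need a dual form of the known description of $V$ by inscribed ellipses, cf. [10]. It is close to Ma'u's formula for polytopes, and we include a proof.

**Lemma 2** *If $K\subset\mathbb R^d$ is a convex body, then $\cosh V(z)=\sup\sum_i|\ell_i(z)|$. The supremum is over finite families of real affine functions with $\ell_i\ge0$ on $K$ and $\sum_i\ell_i=1$.*

**Proof.** Each family maps $K$ into a simplex, whose extremal function in barycentric coordinates is $\operatorname{arccosh}\sum|w_i|$ [21]. This gives the inequality $\ge$.

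For the converse, let $\mathcal C$ be the cone of real affine functions that are nonnegative on $K$, and fix an interior point $x_0$ of $K$. For $\ell\in\mathcal C$ put

$$\Phi(\ell)=\sup\Big\{\sum|\ell_i(z)|:\ \ell_i\in\mathcal C,\ \sum\ell_i=\ell\Big\}.$$

This is finite because $|\ell_i(z)|\le C_z\ell_i(x_0)$. It is concave and positively homogeneous, and $1$ is interior to $\mathcal C$.

Let $t>0$ satisfy $\cosh t>\Phi(1)$. Add a positive multiple of evaluation at $x_0$ to a supergradient of $\Phi$ at $1$. This gives a linear functional $A$ with $A(1)=\cosh t$ and $A(\ell)\ge|\ell(z)|$ on $\mathcal C$. Define a rational curve $\gamma$ by requiring that, for all real affine $\ell$,

$$\ell(\gamma(\zeta))=\frac{2A(\ell)-\zeta\ell(z)-\zeta^{-1}\ell(\bar z)}{2\cosh t-\zeta-\zeta^{-1}}.$$

It maps the unit circle into $K$, and $\gamma(\infty)=z$. Its only possible pole in $|\zeta|>1$ is a simple one at $e^t$. The maximum principle gives $V(\gamma(\zeta))\le\log|(e^t\zeta-1)/(\zeta-e^t)|$, whence $V(z)\le t$. $\square$

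**Theorem 1** *For every convex body $K\subset\mathbb R^d$ and every $n\ge1$,*

$$\mathrm G_n(\mu_K)\ge400^{-d}. \tag{6}$$

**Proof.** Let $x\in K$, $\tau\le1$, $R=\cosh\tau$ and $\tau/2\le V(z)<\tau$. We have

$$\frac{R-1}{\cosh(\tau/2)-1}=2+2\cosh(\tau/2)<5.$$

So Lemma 2 provides a family for which $s=\sum|\ell_i(z)|$ satisfies $R-1\le5(s-1)$. Choose unimodular $\omega_i$ such that $L=\sum\omega_i\ell_i$ has $L(z)=s$. Then $|L(x)|\le1$, and $|L|<R$ on $\{V<\tau\}$. The function

$$f=\frac{L-L(x)}{2R-L-\overline{L(x)}}$$

has modulus less than 1 on this set and vanishes at $x$. Also

$$|f(z)|\ge\frac{|s-L(x)|}{|s-L(x)|+2(R-s)}\ge\frac19>e^{-3}.$$

Lemma 1 with $M=3$ gives $\mathrm G_n(\mu_K)\ge\frac12Ne^{-4n\tau}(\tau/18)^d$. Take $\tau=d/(4(n+d))$ and use $N\ge((n+d)/d)^d$. The result is at least $\frac12(72e)^{-d}\ge400^{-d}$. $\square$

**Remark 1** Exponential decay in $d$ is unavoidable. On the cube, the product Chebyshev basis gives $\mathrm G_n(\mu_K)=N/\#\{k\in\mathbb Z^d:|k|_1\le n\}\to2^{-d}$. Related local estimates on convex bodies, in terms of Dubiner-type balls, underlie the optimal meshes of Dai and Prymak [12].

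Theorem 1 has no analogue for Lipschitz domains, even with a constant depending on the domain.

**Proposition 2** *There is a bounded planar Lipschitz domain whose closure $K$ satisfies $\mathrm G_n(\mu_K)\le C(\log\log n)^2/\log n$ for infinitely many $n$.*

**Proof.** For $k\ge1$ let $a_k=2^{-k}$ and $h_k=2^{-100^k}$. Let $K$ be the union of the rectangle $Q=[-1,1]\times[-1,0]$ and the triangles

$$S_k=\{(x,y):\ 0\le y\le h_k-|x-a_k|\}.$$

Its upper boundary is a 1-Lipschitz graph.

Use the coordinates $X=(x-a_k)/\sqrt{h_k}$ and $Y=y/h_k$. On the complex bidisc $|X|,|Y|<2$ we have $V\le V_Q\le C\sqrt{h_k}$, and on $S_k$ we have $|X|\le\sqrt{h_k}$ and $|Y|\le1$. The Chern-Levine-Nirenberg inequality with $\psi=\log|X|$ gives

$$\mu_K(S_k)\le Ch_k/\log(1/h_k). \tag{7}$$

Fix a large $k$. Put $h=h_k$, $\Lambda=\log(1/h)$ and $m=\lceil(\log\Lambda)/\sqrt h\,\rceil$. With $T_j$ the Chebyshev polynomials, let

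$$\kappa(y)=1+2\sum_{j=1}^mT_j(1+2h)T_j(1+2y),\qquad q=\kappa/\kappa(h).$$

Since $T_j(1+2h)\ge\frac12e^{j\sqrt h}$, we have $\kappa(h)\ge m\Lambda/4$. The integral of $q^2$ against the arcsine measure of $[-1,0]$ equals $1/\kappa(h)$. Moreover $0\le q\le1$ on $[0,h]$, and $0\le q(y)\le T_m(1+2y)\le e^{2m\sqrt y}$ for $y\ge0$. Set

$$p(x,y)=q(y)\,\frac{T_{2m+1}(t)}{(2m+1)t}\,(1-t^2)^m,\qquad t=\frac{x-a_k}2 .$$

Then $\deg p\le n:=5m$ and $|p(a_k,h)|=1$. The middle factor is bounded on $K$ by $\min(1,1/(m|t|))$. We estimate $\int p^2d\mu_K$ in three parts.

On $Q$ we have $\mu_K\le\mu_Q$, the product arcsine measure, so the contribution is at most $C/(m^2\Lambda)$.

On the $S_j$ with $j\ge k$ we have $|p|\le1$. By (7) they contribute at most $Ch/\Lambda\le C(\log\Lambda)^2/(m^2\Lambda)$.

On the $S_j$ with $j<k$ we have $t^2-2\sqrt{h_j}\ge2^{-2k-5}$, so $|p|\le\exp(-2^{-2k-5}m)\le m^{-2}$.

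Altogether $\mathrm G_n(\mu_K)\le C(\log\Lambda)^2/\Lambda$, and $\Lambda$ is comparable to $\log n$. $\square$

## 3 Near optimal designs by boundary reweighting

Let $\delta(x)=\operatorname{dist}(x,\mathbb R^d\setminus K)$. We shall see that, on a Hölder set, $\mu_K$ loses efficiency only on polynomials that peak within distance $n^{-\alpha/3}$ of the boundary. By Proposition 1 the loss there is at most a power of $\log n$, so a mildly unbounded weight repairs it.

After a similarity we may assume that $0\in K$ and $\operatorname{diam}K\le1$. Comparison with the extremal function of $[-1,1]$ in each real direction then gives

$$V(z)\ge\operatorname{arcsinh}|\operatorname{Im}z|\ge\tfrac12|\operatorname{Im}z|\qquad\text{for }|\operatorname{Im}z|\le1. \tag{8}$$

For convex bodies, the density of $\mu_K$ is determined by the first-order behaviour of $V$ in imaginary directions [2, 10]. The next lemma is a quantitative substitute that does not need convexity.

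**Lemma 3** *Let $K$ be a Hölder set, $\delta=\delta(x)>0$, $0<\eta<1$ and $r=(\eta\delta/(8H))^{1/\alpha}$. There is a norm $h\ge\frac12|\cdot|$ on $\mathbb R^d$ such that*

$$(1+2\eta)^{-3}h(y)\le V(x+a+iy)\le(1+\eta)h(y) \tag{9}$$

*for all real $a,y$ with $|a|\le r/2$ and $h(y)\le r^2/2$. If $\Omega$ is the dual unit ball of $h$, then*

$$\mu_K\ge(1+2\eta)^{-3d}\,\frac{d!\operatorname{vol}(\Omega)}{(2\pi)^d}\,dx \tag{10}$$

*on the open real ball with centre $x$ and radius $r/2$.*

**Proof.** Note that $r\le\eta\delta/8\le\eta/16$. We use the pluriharmonic function $P(\xi+iy)=|\xi|^2-|y|^2$ as a barrier.

*Step 1: real translations.* Suppose that the real balls of radius $\rho$ about $x'$ and $x'+a$ lie in $K$. Put $\varepsilon=H|a|^\alpha$ and

$$v(z)=V(z+a)-\varepsilon\rho^{-2}P(z-x').$$

At the real points of the complex ball $|z-x'|\le\rho$ we have $v\le0$. On its boundary sphere, (3) and (8) give

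$$v\le V+2\varepsilon\rho^{-2}|\operatorname{Im}z|^2\le(1+4\varepsilon/\rho)V.$$

By maximality, $v\le(1+4\varepsilon/\rho)V$ in the whole ball. Since $P(iy)\le0$, it follows that $V(x'+a+iy)\le(1+4\varepsilon/\rho)V(x'+iy)$ for $|y|\le\rho$.

Write $g(y)=V(x+iy)$. Applying this estimate in both directions with $\rho=\delta/2$, we obtain

$$(1+\eta)^{-1}g(y)\le V(x+a+iy)\le(1+\eta)g(y),\qquad|a|\le r,\ |y|\le\delta/2. \tag{11}$$

*Step 2: convexity.* Let $\kappa=Hr^{\alpha-2}$ and

$$\psi(y)=\sup_{\xi\in\mathbb R^d}\big[V(x+\xi+iy)-\kappa P(\xi+iy)\big].$$

By (3), a point with $|\xi|\ge r$ gives no larger value than $\xi=0$. So the supremum may be restricted to $|\xi|\le r$. Hence $\psi$ is continuous and $\psi(0)=0$. It is even because $V(\bar z)=V(z)$.

The function $\psi(\operatorname{Im}z)$ is the supremum over real $\xi$ of the psh functions $V(x+z+\xi)-\kappa P(z+\xi)$. Being continuous, it is psh, and therefore $\psi$ is convex. Since $\kappa r^2\le\eta/16$, (8) and (11) give

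$$g(y)\le\psi(y)\le(1+\eta)g(y)+\kappa|y|^2\le(1+2\eta)g(y),\qquad|y|\le r^2. \tag{12}$$

Put $s=r^2/2$ and $B=\{\psi<s\}$. This is a symmetric convex neighbourhood of $0$, contained in $\{|y|<r^2\}$ by (8). Let $h$ be $s$ times its gauge. Then $h\ge\frac12|\cdot|$, and $\psi\le h$ on $\overline B$ by convexity. With (11) and (12), this proves the upper bound in (9).

*Step 3: the lower bound.* Fix $|a|\le r/2$. On the set of points $z=x+a+\xi+iy$ with $|\xi|\le r/2$ and $y\in\overline B$, consider the psh function

$$v(z)=h(y)-4P(\xi+iy).$$

If $y=0$, then $v\le0$. If $|\xi|=r/2$, then $v\le s-r^2+4r^4\le0$. If $y\in\partial B$, then $\psi(y)=s$, and (11) and (12) give

$$v\le s+4r^4\le(1+\eta)\psi(y)\le(1+2\eta)^3V(z).$$

By maximality, $v\le(1+2\eta)^3V$ throughout. Taking $\xi=0$ completes the proof of (9).

Finally, a smooth convex $\varphi$ satisfies $(dd^c\varphi(\operatorname{Im}z))^d=d!(2\pi)^{-d}\det D^2\varphi(y)\,dx\,dy$. By approximation, $(dd^ch(\operatorname{Im}z))^d$ is $d!(2\pi)^{-d}\operatorname{vol}(\Omega)$ times Lebesgue measure on $\mathbb R^d$; cf. [2]. Both sides of the first inequality in (9) vanish at real points, so the contact inequality gives (10). $\square$

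We now rescale to functions of exponential type, as in [18]. The explicit radius in Lemma 3 allows the centre to approach the boundary.

**Lemma 4** *Let $K$ be a Hölder set. Suppose that, along a sequence of degrees $n\to\infty$, we have $p_n\in\mathbb P_n^d$, $|p_n(x_n)|=\|p_n\|_K=1$ and $\delta(x_n)\ge n^{-\alpha/3}$. Then*

$$\liminf N_n\int p_n^2\,d\mu_K\ge1.$$

**Proof.** Pass to a subsequence along which the lower limit is a limit $I$, which we may assume finite. Fix $\eta$, and take $r_n,h_n,\Omega_n$ from Lemma 3 at $x_n$. Then $r_n\ge cn^{-1/3}$, so $nr_n^2\to\infty$.

By John's theorem there are invertible matrices $A_n$ such that $\Omega_n'=A_n^t\Omega_n$ lies between the centred balls of radii $1$ and $\sqrt d$. The support function of $\Omega_n'$ is $h_n(A_nv)$, so $|A_nv|\le2h_n(A_nv)\le2\sqrt d\,|v|$. Put $f_n(w)=p_n(x_n+A_nw/n)$. On any fixed compact subset of $\mathbb C^d$, (9) gives for large $n$

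$$|f_n(u+iv)|\le\exp\big((1+\eta)h_n(A_nv)\big).$$

Along a further subsequence, $\Omega_n'$ converges to a symmetric convex body $\Omega'$, and $f_n$ converges locally uniformly to an entire function $f$ with $|f(0)|=1$. By the Paley-Wiener-Schwartz theorem, the Fourier transform of $f$ is supported in $(1+\eta)\Omega'$.

Since $d!N_n\ge n^d$, (10) and a change of variables give

$$I\ge(1+2\eta)^{-3d}\,\frac{\operatorname{vol}(\Omega')}{(2\pi)^d}\int_{\mathbb R^d}|f|^2.$$

In particular $f\in L^2$. Fourier inversion, Cauchy-Schwarz and Plancherel give

$$1=|f(0)|^2\le(1+\eta)^d\,\frac{\operatorname{vol}(\Omega')}{(2\pi)^d}\int_{\mathbb R^d}|f|^2.$$

Thus $I\ge(1+2\eta)^{-4d}$, and we let $\eta\to0$. $\square$

We can now compute the limiting efficiency of any design that is heavy enough near the boundary.

**Theorem 2** *Let $K\subset\mathbb R^d$ be a Hölder set and $\mu$ a design on $K$. Let $w$ be the density, with respect to $\mu_K$, of the absolutely continuous part of $\mu$, and let $w_*$ be its $\mu_K$-essential infimum. Then $\limsup_n\mathrm G_n(\mu)\le w_*$. If moreover $\mu_K(\partial K)=0$ and*

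$$w(x)/|\log\delta(x)|^d\to\infty\qquad\text{as }\delta(x)\to0^+, \tag{13}$$

*then*

$$\lim_{n\to\infty}\mathrm G_n(\mu)=w_*. \tag{14}$$

**Proof.** Suppose that $\mathrm G_n(\mu)\ge t>0$ for infinitely many $n$. For $\varepsilon>0$, the measure $\nu=\mu+\varepsilon\mu_K$ has the Bernstein-Markov property by Proposition 1. For such measures, $N^{-1}K_n^\nu(x,x)\,d\nu\to\mu_K$ weakly [4]. Along our degrees $K_n^\nu(x,x)\le K_n^\mu(x,x)\le N/t$, so $t\mu_K\le\nu$. Letting $\varepsilon\to0$ gives $t\le w_*$.

For the lower bound, let $p_n$ attain the minimum in (1), and choose $x_n\in K$ with $|p_n(x_n)|=1$. Along the degrees with $\delta(x_n)\ge n^{-\alpha/3}$, Lemma 4 and $\mu\ge w_*\mu_K$ give $\liminf\mathrm G_n(\mu)\ge w_*$.

Suppose that $\delta(x_n)<n^{-\alpha/3}$ for infinitely many $n$. The polynomial $p_n(y)(1-|y-x_n|^2)^n$ has degree at most $3n$ and norm 1 on $K$. By (5), its modulus exceeds $e^{-2}$ on a set $E_n\subset K$ with $\mu_K(E_n)\ge c(n\log n)^{-d}$. On $E_n$ we have $|p_n|>e^{-2}$ and $|y-x_n|^2<2/n$, hence $\delta\le3n^{-\alpha/3}$. By (13),

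$$\mathrm G_n(\mu)\ge N\int_{E_n}p_n^2\,w\,d\mu_K\ge c\,(\log n)^{-d}\inf_{E_n\setminus\partial K}w\ \longrightarrow\ \infty.$$

This contradicts $\mathrm G_n(\mu)\le1$. $\square$

Integrable weights satisfying (13) exist only if $\mu_K$ gives little mass to the boundary layer. For rough boundaries this is not evident, and we deduce it from the behaviour of the Monge-Ampère energy under dilations. Recall that $K$ is *star-shaped with respect to a ball* $B$ if it contains every segment joining a point of $B$ to a point of $K$.

**Lemma 5** *Let $K\subset\mathbb R^d$ be a finite union of compact sets, each star-shaped with respect to a ball. Then $K$ is a Hölder set, and $\int\delta^{-b}d\mu_K<\infty$ for $0<b<1/(d+1)$.*

**Proof.** Every point of $K$ is the vertex of a parallelepiped in $K$ with volume bounded below. The explicit extremal function of the cube then gives the Hölder property with $\alpha=1/2$.

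On each piece $K_i$ we have $\mu_K\le\mu_{K_i}$ and $\delta\ge\operatorname{dist}(\cdot,\mathbb R^d\setminus K_i)$. So we may assume that $K$ itself is star-shaped with respect to a ball $B$. Fix $\gamma$ with $d/(d+1)<\gamma<1$.

*Step 1: dilations.* For psh $u,v$ at bounded distance from $\log^+|z|$, put

$$\mathcal E(u,v)=\sum_{j=0}^d\int(u-v)\,(dd^cu)^j\wedge(dd^cv)^{d-j}.$$

Each mixed measure here has mass 1, and $\mathcal E(u_1,u_2)+\mathcal E(u_2,u_3)=\mathcal E(u_1,u_3)$; cf. [3]. Also, $\mathcal E$ is unchanged when both arguments are composed with an invertible affine map $S$. It follows that $\mathcal E(u\circ S,u)$ does not depend on $u$.

For $a\in B$, define the continuous subharmonic function

$$F_a(\zeta)=\int V\big(x+\zeta(x-a)\big)\,d\mu_K(x),\qquad\zeta\in\mathbb C.$$

It vanishes on $[-1,0]$ and is at most $H$ on the unit disc. Let $t>0$ and $S(z)=z+t(z-a)$. Since $S^{-1}K\subset K$, we have $V\circ S\ge V$. With $u_0=\frac12\log(1+|z-a|^2)$, we get

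$$F_a(t)\le\mathcal E(V\circ S,V)=\mathcal E(u_0\circ S,u_0)\le(d+1)\log(1+t).$$

Thus $F_a\le C|\zeta|$ on the boundary of the upper half of the unit disc. On this half-disc the harmonic function $\operatorname{Re}(-i\zeta)^\gamma$ is comparable to $|\zeta|^\gamma$. The maximum principle and the symmetry $F_a(\bar\zeta)=F_a(\zeta)$ give

$$F_a(\zeta)\le C|\zeta|^\gamma,\qquad|\zeta|\le1,\ a\in B. \tag{15}$$

*Step 2: from discs to balls.* For $t\le1/2$ let $m_a(x)=\max_{|\zeta|\le t}V(x+\zeta(x-a))$, and let $m(x)$ be its average over $a\in B$. By Poisson's inequality, $m_a(x)$ is at most three times the mean of the same function over $|\zeta|=2t$. So (15) gives $\int m\,d\mu_K\le Ct^\gamma$.

Fix $x\in K$ and a complex polynomial $p$ of degree $n$ with $\|p\|_K\le1$. Expand $p(x+z)=\sum_kq_k(z)$ into homogeneous parts. For $a$ in at least half of $B$, by volume, we have $m_a(x)\le2m(x)$. For these $a$, Cauchy's estimate gives

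$$|q_k(x-a)|\le t^{-k}e^{2nm(x)}.$$

By the Remez inequality [9], a polynomial of degree $k$ that is bounded by 1 on half of a ball is bounded by $C^k$ on the ball. The Bernstein-Walsh inequality for $B$ and homogeneity now yield

$$|q_k(z)|\le(C_1|z|/t)^ke^{2nm(x)},\qquad z\in\mathbb C^d,$$

where $C_1$ depends only on $B$ and $d$. Hence $|p(x+z)|\le2e^{2nm(x)}$ for $|z|\le t/(2C_1)$. Applying this to the powers of $p$ and taking the supremum over $p$, we get $V(x+z)\le2m(x)$ for these $z$. So $\omega_s(x)=\max_{|z|\le s}V(x+z)$ satisfies, for small $s$,

$$\int\omega_s\,d\mu_K\le Cs^\gamma. \tag{16}$$

*Step 3: covering the layer.* The $s$-neighbourhood of $\{x\in K:\delta(x)\le s\}$ lies between the dilates of $K$ by factors $1\pm Cs$ about the centre of $B$. Its volume is therefore $O(s)$, and the layer splits into $O(s^{1-d})$ Borel sets of diameter at most $s/2$.

Put $\beta=d/(d+1)$. If one of these sets contains a point with $\omega_s\le s^\beta$, then its $\mu_K$-measure is at most $Cs^{\beta d}$, by the rescaled Chern-Levine-Nirenberg inequality with $\psi=1$. By (16), the remaining sets have total measure at most $Cs^{\gamma-\beta}$. Consequently

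$$\mu_K\{\delta\le s\}\le Cs^{1-d+\beta d}+Cs^{\gamma-\beta}\le Cs^{\gamma-\beta}.$$

Since $\gamma<1$ can be taken arbitrarily close to 1, the lemma follows. $\square$

**Theorem 3** *Let $K\subset\mathbb R^d$ be nonempty and either*

*(i) a finite union of compact sets, each star-shaped with respect to a ball, for instance the closure of a bounded Lipschitz domain; or*

*(ii) the closure of a bounded open semialgebraic set.*

*Then $Z=\int\delta^{-b}d\mu_K$ is finite for some $b>0$. In case (i), every $b\in(0,1/(d+1))$ is allowed. For any such $b$ and every $\theta\in(0,1)$, the design*

$$d\mu=\Big(\theta+\frac{1-\theta}{Z}\,\delta^{-b}\Big)\,d\mu_K \tag{17}$$

*satisfies $\mathrm G_n(\mu)\ge\theta$ for all $n\ge n_0(K,\theta,b)$, and $\inf_{n\ge1}\mathrm G_n(\mu)>0$.*

**Proof.** In case (i), Lemma 5 gives the Hölder property and the finiteness of $Z$. Bounded Lipschitz domains have the required decomposition by [25, §1.1.9].

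In case (ii), $K$ is a Hölder set by the theorem of Pawłucki and Pleśniak [27]. Its boundary lies in the zero set of a nonzero polynomial $q$, so $|q|\le C\delta$ on $K$. Dinh, Nguyên and Sibony [15] proved that if $u$ is a Hölder continuous psh function and $\psi\not\equiv-\infty$ is psh, then on a given compact set $e^{-b\psi}$ is $(dd^cu)^d$-integrable for some $b>0$. Taking $u=V$ and $\psi=\log|q|$ gives $Z<\infty$.

In both cases $\mu_K(\partial K)=0$, the density in (17) satisfies (13), and $w_*>\theta$. Theorem 2 gives $\mathrm G_n(\mu)\ge\theta$ for large $n$. For the finitely many remaining degrees, $\mathrm G_n(\mu)\ge\theta\,\mathrm G_n(\mu_K)>0$. $\square$

**Remark 2** The form of (17) is forced. By Theorem 2, a design that has efficiency at least $\theta$ in infinitely many degrees dominates $\theta\mu_K$. In particular, $\mathrm G_n(\mu)\to1$ is possible only for $\mu=\mu_K$. By Remark 1, no design on the cube has this property.

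Some assumption on $K$ is necessary. Without one, the dyadic mixture mentioned in the Introduction cannot be improved.

**Proposition 3** *Let $(\lambda_n)$ be positive and nondecreasing. Every polynomial determining compact set in $\mathbb R^d$ carries a design with $\inf_n\lambda_n\mathrm G_n(\mu)>0$ if and only if $\sum_n1/(n\lambda_n)<\infty$.*

**Proof.** Let $\mu_n^*$ be a G-optimal design of degree $n$. If the series converges, then $\sum_{k\ge0}\mu^*_{2^{k+1}}/\lambda_{2^k}$ is a finite measure. Its normalization has the required property, because $N_{2n}\le2^dN_n$.

Conversely, let $t_j=4^{-j}$, $E=\{0,t_1,t_2,\dots\}$ and $K=E^d$. The polynomial

$$p_j(t)=\frac t{t_j}\prod_{i<j}\frac{t_i-t}{t_i-t_j}$$

has degree $j$, equals 1 at $t_j$, and vanishes at $0,t_1,\dots,t_{j-1}$. For $l\ge j$ it satisfies $0\le p_j(t_l)\le\frac32\,4^{j-l}$. Hence $\sum_jp_j^2\le3$ on $E$.

The products $p_J(x)=\prod_ip_{j_i}(x_i)$ therefore satisfy $\|p_J\|_K\ge1$ and $\sum_Jp_J^2\le3^d$ on $K$. Exactly $\binom{n-1}{d-1}$ of them have degree $n$. For any design, (1) gives

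$$3^d\ge\sum_J\int p_J^2\,d\mu\ge\sum_{n\ge d}\binom{n-1}{d-1}\frac{\mathrm G_n(\mu)}{N_n}\ge c\sum_{n\ge d}\frac{\mathrm G_n(\mu)}n .$$

So $\inf_n\lambda_n\mathrm G_n(\mu)>0$ forces the series to converge. $\square$

## 4 Caratheodory-Tchakaloff concentration and nested designs

We now pass to finite supports. The designs of [8] are guaranteed to be near optimal in one prescribed degree. On the same meshes, and with the same bound on the number of nodes, one can treat a whole range of degrees at once.

**Proposition 4** *Let $K$, $\theta$ and $n_0$ be as in Theorem 3, and let $n\ge n_0$. Let $X\subset K$ be a finite set with $\|q\|_K\le c_X\|q\|_X$ for all $q\in\mathbb P^d_{2n}$. Then some design $\nu$ supported on at most $N_{2n}$ points of $X$ satisfies*

$$\mathrm G_k(\nu)\ge\frac{2\theta}{1+c_X}\ ,\qquad n_0\le k\le n. \tag{18}$$

**Proof.** Let $\mu$ be the design (17). By the Hahn-Banach theorem, some signed measure $\sigma$ on $X$, of total variation at most $c_X$, has the same moments as $\mu$ up to degree $2n$. Since $\sigma(X)=1$, its positive part $\sigma^+$ has mass at most $(1+c_X)/2$. Also $\int p^2d\sigma^+\ge\int p^2d\mu$ for $p\in\mathbb P_n^d$. So the normalization of $\sigma^+$ satisfies (18). Caratheodory-Tchakaloff compression, as in [8], reduces its support to at most $N_{2n}$ points and preserves its moments up to degree $2n$. $\square$

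The highest degree need not be fixed in advance either, and the weights can be equal.

**Proposition 5** *Let $K$ be as in Theorem 3 and $\theta\in(0,1)$. There are a sequence $x_1,x_2,\dots$ in $K$, with repetitions allowed, and constants $C_\theta$ and $n_1(K,\theta)$ such that the equal-weight design $\nu_M$ on the first $M$ points satisfies*

$$\mathrm G_n(\nu_M)\ge\theta\qquad\text{whenever }n\ge n_1\text{ and }M\ge C_\theta N_n. \tag{19}$$

**Proof.** Take the design $\mu$ of Theorem 3 with efficiency $\sqrt\theta$, and let $n_1$ be its threshold. Choose $\gamma\in(0,1/2)$ with $(1-2\gamma)^2\ge\sqrt\theta$.

We first recall that for every degree $n$ and every $m\ge N/\gamma^2$ there are $y_1,\dots,y_m\in K$ with

$$\sum_{i=1}^mp(y_i)^2\ge(1-2\gamma)\,m\int p^2d\mu\ ,\qquad p\in\mathbb P_n^d. \tag{20}$$

This is the lower barrier argument of [1]; cf. also [11]. Let $\phi$ be the vector of $\mu$-orthonormal polynomials and put $s=1/(1+\gamma)$. Suppose that $B$ is positive definite with $\operatorname{tr}B^{-1}\le\gamma$. Then $B-sI$ is positive definite. Put $Y=B^{-1}$, $W=(B-sI)^{-1}$ and $\Delta=\operatorname{tr}W-\operatorname{tr}Y$. From $W-Y=sYW$ and Cauchy-Schwarz,

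$$\frac{\operatorname{tr}W^2}{\Delta}=\frac1s+\frac{\operatorname{tr}(YW^2)}{\operatorname{tr}(YW)}\ge\frac1s+\frac{\operatorname{tr}(YW)}{\operatorname{tr}Y}\ge\frac1s+\Delta .$$

So the $\mu$-mean of $\phi^tW^2\phi/\Delta-\phi^tW\phi$ is at least $1/s-\gamma=1$. Choose $y\in K$ where this function is at least 1. By the Sherman-Morrison formula, the inverse of the positive definite matrix $B-sI+\phi(y)\phi(y)^t$ again has trace at most $\gamma$. Starting from $B=(N/\gamma)I$ and taking $m$ steps gives $\sum\phi(y_i)\phi(y_i)^t\succeq(ms-N/\gamma)I$, which implies (20).

Now build the sequence in blocks. When $t$ points have been chosen, append $m=\lfloor\gamma t\rfloor+1$ points that satisfy (20) for the largest degree $k$ with $N_k\le\gamma^2m$. If there is no such degree, choose them arbitrarily.

Every block with $t\ge N_n/\gamma^3$ satisfies (20) in degree $n$. The earlier blocks contain at most $3N_n/\gamma^3$ points. Among the first $M$ points, at most $\gamma M$ lie in an unfinished block. Hence, for $M\ge3N_n/\gamma^4$, at least $(1-2\gamma)M$ of them lie in complete blocks that satisfy (20) in degree $n$. This gives $\mathrm G_n(\nu_M)\ge(1-2\gamma)^2\,\mathrm G_n(\mu)\ge\theta$. $\square$

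**Remark 3** Under the conditions in (19), unweighted Least Squares on the first $M$ points has uniform operator norm at most $\sqrt{N_n/\theta}$. An experiment can thus be extended, and its degree revised, without discarding or reweighting any observation. These are existence results: $\mu_K$ is rarely explicit, and the compactness argument in Lemma 4 gives no numerical value for the thresholds $n_0$ and $n_1$.

## 5 Summary

On closures of bounded Lipschitz domains and of bounded open semialgebraic sets, a small reweighting of the equilibrium measure near the boundary is near G-optimal in all sufficiently large degrees. This design can be replaced by Tchakaloff designs on polynomial meshes, or by the initial segments of one sequence of points. Without reweighting, the equilibrium measure has efficiency at least $400^{-d}$ on convex bodies and at least $c(\log n)^{-d}$ on Hölder sets, but its efficiency need not be bounded below on Lipschitz domains. On arbitrary compact sets, a logarithmic loss can be unavoidable for every design.
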